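# Profile-Based Bandit with Drifting Profiles: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the profile-based bandit of Lamprier, Gisselbrecht and Gallinari (2018), each of $K$ actions has a mean reward that is an unknown linear function of an unknown profile in $\mathbb R^d$. The agent sees only noisy samples of these profiles, which are assumed constant. We let the profiles drift arbitrarily, possibly in reaction to the past, while the linear map stays fixed. Each action delivers a sample with probability $p$ per step, and the samples, the rewards and the map are bounded by one. Let $k=\min\{K,d\}$ and $T\ge d^2$. Against action sequences with at most $S$ segments, $S$ being known, we prove that the minimax expected regret is

$$\sqrt{T\Big(\min\{Sk,\;d\sqrt k\}+S\min\{K,1/p\}\Big)},$$

up to logarithmic factors and the trivial cap $T$. The cost of not knowing the map thus grows with the number of changes and then saturates. If the profiles are fixed in advance and piecewise constant with $S$ segments, and the played action also delivers its sample, the same formula holds with $d$ in place of $d\sqrt k$. These are statistical results: the general policy is not computationally efficient.

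**Keywords:** Linear Bandits, Profile-based Exploration, Non-stationarity, Minimax Regret

## 1. Introduction

A bandit agent repeatedly chooses one of $K$ actions and sees only the reward of its choice. When the best action changes over $S$ segments of time, the optimal regret is of order $\sqrt{SKT}$, up to logarithms (Auer et al., 2002). Every action has to be explored again after every change.

Side information may avoid this. Lamprier et al. (2018) consider an agent that follows accounts on a social network. An account is useful according to a linear function of its profile, which is the mean of the content it posts. Neither the function nor the profiles are known, but posts provide noisy samples of the profiles. Their analysis assumes constant profiles, and their conclusion names time-varying profiles as the next problem.

Drift is where a shared map should help most, since users change topics while the agent's need stays the same. It also removes the usual way of learning that map. Regressing rewards on noisy samples is biased, and averaging cannot remove the noise if each profile lasts for a single step. We ask whether the map can still be exploited, and whether it must be paid for again after each change.

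Write $k=\min\{K,d\}$, $\nu=\min\{K,1/p\}$, and

$$\Phi_1=\min\{Sk,\,d\sqrt k\}+S\nu,\qquad \Phi_2=\min\{Sk,\,d\}+S\nu .$$

For bounded samples and rewards, and an agent that knows $S$, $p$ and $T$, we obtain three results.

- Under arbitrary drift, a policy has expected regret $\tilde O(\sqrt{T\Phi_1})$. It needs no knowledge of the noise law, which may change at every step and may correlate samples with rewards. Its running time is exponential in general.
- For piecewise constant profiles fixed in advance, the regret improves to $\tilde O(\sqrt{T\Phi_2})$, provided that the played action delivers its sample.
- For $T\ge d^2$, both rates are optimal up to logarithmic factors whenever they are below $T$.

For example, take $K\ge d$ and $p=1$. The first rate is $\sqrt{SdT}$ until $S=\sqrt d$. It stays at $d^{3/4}\sqrt T$ until $S=d^{3/2}$. From there on it is $\sqrt{ST}$, as if all rewards were observed. The second rate is $\sqrt{(d+S)T}$ throughout.

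Section 2 reviews related work. Section 3 defines the problem and builds the policies. Section 4 gives the lower bounds. The longer proofs are in the appendix.

## 2. Background: Linear Bandits with Uncertain Features

In a linear bandit, features are shown exactly before each decision. The regret is $\tilde O(d\sqrt T)$ in general (Abbasi-Yadkori et al., 2011). It is $\tilde O(\sqrt{dT})$ for polynomially many actions whose features are fixed in advance (Auer, 2002; Chu et al., 2011). For features chosen adaptively, Jin (2026) identified the larger rate $k^{1/4}\sqrt{dT}$. The quantity $d\sqrt k$, and the separation between adaptive and oblivious features, are therefore due to that work. Here the features are never seen exactly, their samples arrive after the decision, and the rate also depends on $S$ and $p$.

For constant unknown profiles and sub-Gaussian rewards, Lamprier et al. (2018) state three high-probability bounds for SampLinUCB:

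- $\tilde O(d\sqrt T)$ when all actions deliver samples (their case 1);
- $\tilde O(d\sqrt{T/p})$ when each does so with probability $p$ (case 2);
- $\tilde O(d\sqrt{KT})$ when only the played action does (case 3).

Other work handles uncertain features through measurement-error corrections (Guo et al., 2023), or through a fixed, learnable predictor of features revealed after the decision (Wang et al., 2023). Treating feature error as generic misspecification multiplies it by $\sqrt d$ (Lattimore et al., 2020).

Vernade et al. (2020) study a changing map from actions to finitely many signals, with a fixed map from signals to delayed rewards. Only the played action emits a signal there. Kocák et al. (2016) obtain rates of order $\sqrt{T/p}$ when the rewards themselves are revealed with probability $p$. Liu et al. (2025) treat general environments with a fixed part and an adversarial part, in particular by aggregating one learner per candidate for the fixed part. Their bounds pay the logarithm of the number of candidates, which would be of order $d$ here. Our policy is also an aggregation, but pays only $\tilde O(d/\sqrt k)$ at that point.

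## 3. Profile-Based Bandit with Drifting Profiles

Let $K\ge2$, $1\le S\le T$ and $p\in[0,1]$. Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Lambda=\log(2KT)$. The letter $C$ denotes positive universal constants. The agent knows $K,d,S,p,T$.

A hidden parameter $\beta\in\mathbb B$ is fixed. Step $t$ proceeds as follows.

1. Knowing the past, the environment chooses the law of a *table* $(x_{i,t},r_{i,t})_{i\le K}$ with entries in $\mathbb B\times[-1,1]$. Write $\mathbb E_t$ for expectation given the past and this law. The profiles are $\mu_{i,t}=\mathbb E_t x_{i,t}$, and the only constraint is
$$\theta_{i,t}:=\mathbb E_t\,r_{i,t}=\beta^\top\mu_{i,t}.$$
2. The agent chooses $i_t$. A set $\mathcal O_t$ contains each action independently with probability $p$. The table, $i_t$ and $\mathcal O_t$ are conditionally independent.
3. The agent observes $r_{i_t,t}$, the set $\mathcal O_t$, and $x_{i,t}$ for $i\in\mathcal O_t$. With *self-delivery*, it also observes $x_{i_t,t}$.

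Cases 1 and 2 above correspond to $p=1$ and to general $p$. Case 3 is $p=0$ with self-delivery.

Let $\mathcal J_S$ be the set of action sequences with at most $S-1$ switches, so that $\log|\mathcal J_S|\le S\Lambda$. The regret is

$$R_T=\mathbb E\max_{(j_t)\in\mathcal J_S}\sum_{t=1}^T(\theta_{j_t,t}-\theta_{i_t,t}).$$

An environment is *$S$-piecewise* if its profiles change at no more than $S-1$ times. In that case $R_T$ compares the agent with the best action of every step. An environment is *oblivious* if its tables are independent, with laws fixed in advance.

In Sections 3.1 to 3.3 we assume $p>0$ and often omit the index $t$. For quantities $\xi_i$ indexed by actions, we write $\langle\pi,\xi\rangle=\sum_i\pi(i)\xi_i$.

### 3.1. Reward Estimators

Let $P$ be the distribution from which $i_t$ is drawn. Call action $i$ *light* if $P_i\le p$, and *heavy* otherwise. We evaluate light actions through their samples and heavy actions through their rewards:

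$$\begin{array}{llll}
i\text{ light:}& Z_i=\mathbf 1\{i\in\mathcal O_t\}/p,&\hat x_i=Z_ix_i,& f_i(b)=b^\top\hat x_i,\\
i\text{ heavy:}& Z_i=\mathbf 1\{i=i_t\}/P_i,&\hat x_i=0,& f_i(b)=Z_ir_i .
\end{array}$$

In both cases $f_i$ is affine with gradient $\hat x_i$. For $b\in\mathbb B$,

$$\max\{|f_i(b)|,\|\hat x_i\|\}\le Z_i\le1/p,\qquad \mathbb E_tZ_i=1,\qquad \mathbb E_tf_i(\beta)=\theta_i. \tag{1}$$

The played action may deliver no sample. We replace it by a *witness*, drawn with a selection rule of Alaei (2011).

**Proposition 1.** *The agent can select at most one light action $J\in\mathcal O_t$, independently of the table, so that each light action $i$ is selected with probability $P_i/2$.*

**Proof.** Scan the light actions in order. Let $s_i$ be the total $P$-mass of those before $i$. If nothing has been selected and $i\in\mathcal O_t$, select $i$ with probability $P_i/(p(2-s_i))\le1$. By induction the scan reaches $i$ with probability $1-s_i/2$, which gives the claim. ∎

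Terms involving $J$ are zero when no witness is selected.

Consider a finite set of *advisors* $m$, with positive prior probabilities $w_m$. Before each step, advisor $m$ recommends a distribution $\pi_m$ on actions. After the step it announces a *bonus* $a_m$, with $|a_m|\le2\langle\pi_m,Z\rangle$. Algorithm 1 aggregates the advisors and keeps a separate guess $b_m$ of $\beta$ for each of them.

**Algorithm 1 (aggregation, with rate $\eta$).** Start with $q=w$ and $b_m=0$. At each step:

1. Set $P=\sum_mq_m\pi_m$ and $\bar b_i=\sum_mq_m\pi_m(i)b_m/P_i$, with $\bar b_i=0$ if $P_i=0$.
2. Set $\varphi_i=(1,\bar b_i)\in\mathbb R^{d+1}$ and $G=\sum_iP_i\varphi_i\varphi_i^\top$. Let $H(i,j)=\varphi_i^\top G^+\varphi_j$, where $G^+$ is the pseudo-inverse. Let $h$ be $H$ clipped to $[-\frac1{16\eta},\frac1{16\eta}]$.
3. Play $i_t\sim P$, draw the witness, and form
$$F_i(b)=f_i(b)+h(i,i_t)\,r_{i_t}\mathbf 1\{i_t\text{ light}\}-2h(i,J)\,b^\top x_J,$$
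$$Y_i=Z_i+|h(i,i_t)|+2|h(i,J)|.$$
4. Put $F^m=\langle\pi_m,F\rangle$, $Y^m=\langle\pi_m,Y\rangle$ and $s_m=F^m(b_m)+a_m+2\eta(Y^m)^2$.
5. Multiply $q_m$ by $e^{\eta s_m}$ and normalize. Replace $b_m$ by the projection of $b_m+\eta\nabla F^m$ on $\mathbb B$.

The estimator $F_i$ has a doubly robust form (Dudík et al., 2011), and $H$ resembles the kernel used in adversarial linear bandits (Dani et al., 2007). The difference is that $G$ is built from the *guesses of the parameter*. These are known exactly, so no matrix of noisy samples is inverted. The estimator is unbiased at $\beta$. At the guesses it is biased, but up to clipping these biases cancel on average over the advisors.

**Proposition 2.** *Let $0<\eta\le p/16$. For any advisor $m^\star$, which may be chosen after seeing the whole trajectory,*

$$\mathbb E\sum_t\big(\langle\pi_{m^\star},\theta\rangle+a_{m^\star}-\theta_{i_t}\big)\le\mathbb E\sum_t\sum_mq_ma_m+\frac{2+2\,\mathbb E\log(1/w_{m^\star})}{\eta}+C\eta T\Big(k+\frac1p\Big).$$

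**Proof.** See Appendix A.2. ∎

Taking the sequences of $\mathcal J_S$ as advisors gives regret $\tilde O(\sqrt{ST(k+1/p)})$. This pays for the dimension in every segment. To do better, the agent must keep what it has learned about $\beta$.

### 3.2. A Confidence Ellipsoid for Drifting Profiles

Suppose that vectors $u_i\in\mathbb R^d$ with $\|u_i\|\le2$ are chosen before each step. They act as instrumental variables: multiplying rewards and samples by them gives unbiased linear equations for $\beta$. We accumulate these equations in a buffer $(B,y)$ and release a direction once it is informative.

**Algorithm 2 (ellipsoid).** Start with $L=I_d$, $B=0\in\mathbb R^{d\times d}$ and $y=0\in\mathbb R^d$. Write $V=L^\top L$. At the end of each step:

1. Add $2T^{-1/2}u_Jx_J^\top$ to $B$. Add $T^{-1/2}u_{i_t}r_{i_t}\mathbf 1\{i_t\text{ light}\}$ to $y$.
2. While $BL^{-1}$ has a singular value $\sigma\ge1$, with unit left and right singular vectors $\xi$ and $e$, *emit the row* $(\rho,\zeta)=(B^\top\xi,\ \xi^\top y)$ and set
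$$B\leftarrow(I-\xi\xi^\top)B,\quad y\leftarrow(I-\xi\xi^\top)y,\quad L\leftarrow\big(I+(\sqrt{1+\sigma^2}-1)ee^\top\big)L.$$

**Proposition 3.** *Each emission replaces $V$ by $V+\rho\rho^\top$, and at most $Cd\Lambda$ rows are emitted. Let $Q=\sum(\rho^\top\beta-\zeta)^2$, summed over all rows. Then*

$$\mathbb E\,Q\le36,\qquad \mathbb E\sum_t\sum_iP_i\,\hat x_i^\top L^{-1}u_i\le Cd\Lambda\sqrt T,$$

*where $L$ is taken at the start of step $t$.*

**Proof.** See Appendix A.3. ∎

The first inequality plays the role of a confidence bound. The second replaces the elliptical potential lemma. We write $\|x\|_V^2=x^\top Vx$. Since $V\succeq I$, we have $\|L^{-\top}x\|=\|x\|_{V^{-1}}\le\|x\|$.

### 3.3. The Policy

Proposition 3 locates $\beta$ within constant distance in $V$-norm. Optimism at that radius would cost $d\sqrt T$. We use the smaller radius

$$\alpha=(\sqrt k/d)^{1/2}\le1 .$$

Optimism can then fail. Each failure, however, exhibits a direction along which the center of the ellipsoid can be moved closer to $\beta$, so only about $1/\alpha^2$ corrections are needed. A similar counting argument underlies private multiplicative weights (Hardt and Rothblum, 2010). Our agent cannot recognize a failure, so it aggregates over all possible lists of corrections.

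A *script* assigns to each step either nothing or a pair $(s,j)\in[T]\times[K]$. Under the prior, entries are independent, empty with probability $T/(T+1)$, and otherwise uniform. A script with $N$ nonempty entries therefore has

$$\log(1/w_m)\le1+2N\Lambda. \tag{2}$$

Each script defines an advisor. Put $\gamma=\sqrt{Sp/T}$.

**Algorithm 3 (advisor of a script).** Start with uniform $\pi$, center $c=0$, and directions $v_j=0$ for $j\le K$. After step $t$:

1. Compute
$$g_{j,t}=\hat x_j-\langle\pi,\hat x\rangle,\qquad z_j=f_j(c)-\langle\pi,f(c)\rangle+\alpha\,v_j^\top L^{-\top}g_{j,t}.$$
Announce the bonus $a=\langle\pi,z\rangle$.
2. Replace $v_j$ by the projection of $v_j+(\gamma/\alpha)L^{-\top}g_{j,t}$ on $\mathbb B$, and set
$$\pi(j)\leftarrow\Big(1-\frac1T\Big)\frac{\pi(j)e^{\gamma z_j}}{\langle\pi,e^{\gamma z}\rangle}+\frac1{KT}.$$
3. Suppose the script has the entry $(s,j)$ at step $t$, with $s\le t$ and $g:=\sum_{\tau=s}^tg_{j,\tau}\ne0$. Then make a *correction*: replace $c$ by the $V$-norm projection of $c+\alpha V^{-1}g/\|g\|_{V^{-1}}$ on $\mathbb B$.
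4. For each row $(\rho,\zeta)$ that Algorithm 2 then emits, with $V$ taken just before that emission, set
$$c\leftarrow\arg\min_{b\in\mathbb B}\ \|b-c\|_V^2+(\rho^\top b-\zeta)^2.$$

With $\bar v=\langle\pi,v\rangle$, the bonus equals $\alpha\sum_j\pi(j)\,\hat x_j^\top L^{-1}(v_j-\bar v)$. Hence $|a|\le2\langle\pi,Z\rangle$, as Algorithm 1 requires.

The policy runs Algorithm 1 over all scripts. The advisors share one copy of Algorithm 2, whose instruments are

$$u_i=\frac1{P_i}\sum_mq_m\pi_m(i)(v_{m,i}-\bar v_m).$$

These have norm at most 2, and

$$\sum_mq_ma_m=\alpha\sum_iP_i\,\hat x_i^\top L^{-1}u_i. \tag{3}$$

### 3.4. Regret

**Proposition 4.** *Suppose $S\ge d/\sqrt k$ and $T\ge256S/p$. Let $(j_t)\in\mathcal J_S$ be any sequence chosen in hindsight. There is a script $m^\star$, also chosen in hindsight, such that*

$$\mathbb E\log\frac1{w_{m^\star}}\le\frac{C\Lambda d}{\sqrt k},\qquad \mathbb E\sum_t\big(\theta_{j_t}-\langle\pi_{m^\star},\theta\rangle-a_{m^\star}\big)\le C\Lambda\sqrt{ST/p}.$$

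**Proof.** See Appendix A.4. ∎

**Theorem 1 (arbitrary drift).** *With or without self-delivery, there is a policy that satisfies $R_T\le C\Lambda\sqrt{T\Phi_1}$ in every environment.*

**Proof.** If $p\le1/K$, then $\nu=K$, and a standard policy that ignores the samples suffices (Lemma 2 in Appendix A.1). Suppose $p>1/K$. We may assume $T\ge256S/p$, since otherwise $R_T\le2T\le32\sqrt{ST/p}$. Set

$$n=\min\{S,d/\sqrt k\},\qquad \eta=\sqrt{\frac{n}{T(k+1/p)}}\le\sqrt{\frac{Sp}T}\le\frac p{16}.$$

If $n=S$, apply Proposition 2 to the advisors $\mathcal J_S$, with uniform prior and no bonus. This gives $R_T\le C\Lambda\sqrt{T(Sk+S/p)}$.

Otherwise use the policy of Section 3.3. Add the inequalities of Propositions 2 and 4, and bound the average bonus by (3) and Proposition 3:

$$R_T\le C\Lambda\Big(\sqrt{ST/p}+\sqrt{nT(k+1/p)}+\alpha d\sqrt T\Big).$$

Since $nk=\alpha^2d^2=d\sqrt k$ and $n\le S$, the result follows. ∎

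For $S=1$ there are only $K$ advisors. The policy then runs in polynomial time and has regret $\tilde O(\sqrt{T(k+\nu)})$, however the profiles move.

### 3.5. Extension to Profiles Fixed in Advance

When the profiles are piecewise constant and do not react to the past, the map has to be paid for only once.

**Theorem 2 (oblivious changes).** *With self-delivery, there is a policy that satisfies $R_T\le C\Lambda^{3/2}\sqrt{T\Phi_2}$ in every oblivious $S$-piecewise environment.*

**Proof.** See Appendix A.5. ∎

The policy forecasts each profile and expresses the forecast as a linear combination of past forecasts. It trusts the same combination of past rewards only if the corresponding samples reproduce the forecast. This test prevents forecast errors from being multiplied by $\sqrt d$.

## 4. Lower Bounds

**Theorem 3.** *Let $T\ge d^2$. For every policy, even with self-delivery, each of the following holds in some $S$-piecewise environment:*

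1. *$R_T\ge\min\{T,\sqrt{TS\nu}\}/C$, where the environment is oblivious and $\beta$ is known;*
2. *$R_T\ge\sqrt{T\min\{Sk,d\}}/C$, where the environment is oblivious;*
3. *$R_T\ge\sqrt{T\min\{Sk,d\sqrt k\}}/(C\Lambda^{3/2})$.*

**Proof.** See Appendix A.6. ∎

The first two constructions are standard (Auer et al., 2002; Chu et al., 2011). In the third, the environment tilts one profile per segment toward the error of the current posterior mean of $\beta$. Its saturated value is the rate of Jin (2026). We need it with a limited number of changes, so we prove it in full.

**Corollary 1 (minimax rates).** *Let $T\ge d^2$. Up to factors polynomial in $\Lambda$:*

- *the minimax regret over all environments is $\min\{T,\sqrt{T\Phi_1}\}$, with or without self-delivery;*
- *the minimax regret over oblivious $S$-piecewise environments is $\min\{T,\sqrt{T\Phi_2}\}$, with self-delivery.*

The term $S\nu$ is the cost of tracking, which remains when $\beta$ is known. The other term is the cost of not knowing $\beta$. When only the played action delivers a sample, $\nu=K$, and the profiles bring no polynomial gain in the worst case.

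## 5. Conclusion

A fixed linear map remains useful when profiles move arbitrarily and are seen only through noise. In the squared regret divided by $T$, the map costs $k$ per segment up to a ceiling. That ceiling is $d\sqrt k$ in general. It is $d$ for oblivious piecewise constant profiles with self-delivery.

We have not shown that the rate of Theorem 1 can be attained in polynomial time for general $S$. We also leave open whether Theorem 2 extends to arbitrary oblivious drift, or holds without self-delivery when $p<1$. In those two settings our results place the regret between the two rates of Corollary 1.

## Appendix A. Proofs

### A.1. Standard tools

We use three deterministic facts.

**(F1)** Exponential weights with prior $w$, rate $\eta$ and scores $|s_{m,t}|\le1/\eta$ satisfies, for every $m$,
$$\sum_t(s_{m,t}-\langle q_t,s_t\rangle)\le\frac{\log(1/w_m)}\eta+\eta\sum_t\langle q_t,s_t^2\rangle .$$

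**(F2)** The update of $\pi$ in Algorithm 3 is fixed share (Herbster and Warmuth, 1998). If $|z_{j,t}|\le1/\gamma$, then for every $(j_t)\in\mathcal J_S$,
$$\sum_t(z_{j_t,t}-\langle\pi_t,z_t\rangle)\le\frac{S\Lambda+1}\gamma+\gamma\sum_t\langle\pi_t,z_t^2\rangle .$$

**(F3)** Projected gradient ascent on $\mathbb B$ with step $\eta$ (Zinkevich, 2003) satisfies, for every interval $I$ and every $b\in\mathbb B$,
$$\sum_{t\in I}g_t^\top(b-b_t)\le\frac2\eta+\frac\eta2\sum_{t\in I}\|g_t\|^2 .$$

The next lemma handles indices chosen in hindsight.

**Lemma 1.** *Let $w$ be a prior on a finite set, and let $X_{m,t}$ be adapted with $|X_{m,t}|\le1/2$. Put $A_m=\sum_t(X_{m,t}-\mathbb E_tX_{m,t}-X_{m,t}^2)$. For any random index $m^\star$, we have $\mathbb EA_{m^\star}\le\mathbb E\log(1/w_{m^\star})$.*

**Proof.** Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $\mathbb Ee^{A_m}\le1$. Moreover $A_{m^\star}\le\log(1/w_{m^\star})+\log\sum_mw_me^{A_m}$. Apply Jensen's inequality. ∎

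**Lemma 2.** *There is a policy that ignores the samples and has $R_T\le C\sqrt{SKT\Lambda}$.*

**Proof.** We use implicit exploration (Neu, 2015). Run exponential weights on $\mathcal J_S$ with uniform prior, and play from the induced distribution $P$. Let
$$\hat\ell_i=\frac{(1-r_i)\mathbf 1\{i=i_t\}}{P_i+4\eta}.$$
Give the score $-\hat\ell_i+\eta\hat\ell_i^2\in[-\hat\ell_i,0]$ to the sequences that recommend $i$. Then
$$\mathbb E_t\hat\ell_i\le1-\theta_i,\qquad \mathbb E_t\langle P,\hat\ell\rangle\ge1-\langle P,\theta\rangle-8\eta K,\qquad \mathbb E_t\langle P,\hat\ell^2\rangle\le4K.$$
Fact (F1) and Lemma 1 with $X=\eta\hat\ell_{j_t}$ give $R_T\le2S\Lambda/\eta+16\eta KT$. Optimize over $\eta$. ∎

### A.2. Proof of Proposition 2

**The kernel.** If $P_j>0$, then $\varphi_j$ lies in the range of $G$. Hence $\sum_iP_iH(i,j)\varphi_i=GG^+\varphi_j=\varphi_j$. Reading the first coordinate and the remaining ones separately gives

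$$\sum_iP_iH(i,j)(\beta-\bar b_i)=\beta-\bar b_j. \tag{4}$$

Also,

$$\sum_{i,j}P_iP_jH(i,j)^2=\operatorname{rank}G\le\min\{K,d+1\}\le2k. \tag{5}$$

**Size of the scores.** On $\mathbb B$, both $|F^m|$ and $\|\nabla F^m\|$ are at most $Y^m$. Moreover $Y^m\le1/p+3/(16\eta)\le1/(4\eta)$, so $|s_m|\le4Y^m\le1/\eta$. By Jensen's inequality, (1), (5) and Proposition 1,

$$\mathbb E_t\sum_mq_m(Y^m)^2\le\mathbb E_t\sum_iP_iY_i^2\le3/p+18k. \tag{6}$$

**The average advisor.** For any $b$ fixed before the step, Proposition 1 gives

$$\mathbb E_tF_i(b)=\mathbb E_tf_i(b)+\sum_{j\text{ light}}P_j\,h(i,j)\,(\beta-b)^\top\mu_j. \tag{7}$$

Since $F_i$ is affine, $\sum_mq_mF^m(b_m)=\sum_iP_iF_i(\bar b_i)$. In the expectation of this sum, the first terms of (7) contribute

$$\langle P,\theta\rangle-\sum_{j\text{ light}}P_j(\beta-\bar b_j)^\top\mu_j .$$

With $H$ in place of $h$, the second terms of (7) would cancel the last sum exactly, by (4). Since $|H-h|\le16\eta H^2$, equation (5) gives

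$$\mathbb E_t\sum_mq_mF^m(b_m)\le\langle P,\theta\rangle+64\eta k. \tag{8}$$

**The chosen advisor.** By (7), $\mathbb E_tF^m(\beta)=\langle\pi_m,\theta\rangle$. Put $\ell^\star=\mathbb E\log(1/w_{m^\star})$. Lemma 1 with $X=-\eta F^m(\beta)$, followed by (F3), yields

$$\mathbb E\sum_t\langle\pi_{m^\star},\theta\rangle\le\mathbb E\sum_t\Big(F^{m^\star}(b_{m^\star})+\tfrac32\eta(Y^{m^\star})^2\Big)+\frac{2+\ell^\star}\eta .$$

Add the bonuses of $m^\star$ to both sides. The sum on the right is then at most $\sum_ts_{m^\star}$. By (F1),

$$\mathbb E\sum_ts_{m^\star}\le\mathbb E\sum_t\sum_mq_m\big(F^m(b_m)+a_m+18\eta(Y^m)^2\big)+\frac{\ell^\star}\eta .$$

Conclude with (6), (8) and $\mathbb E_t\theta_{i_t}=\langle P,\theta\rangle$. ∎

### A.3. Proof of Proposition 3

**One emission.** Primes denote values after the emission. We have $\rho=\sigma L^\top e$, so

$$V'=L^\top(I+\sigma^2ee^\top)L=V+\rho\rho^\top,\qquad \det V'\ge2\det V.$$

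The matrix $B'L^{-1}=BL^{-1}-\sigma\xi e^\top$ annihilates $e$. Therefore

$$B'L'^{-1}=BL^{-1}-\sigma\xi e^\top. \tag{9}$$

An emission thus removes one singular value and leaves the others unchanged, so the loop terminates. Each step starts with $\|BL^{-1}\|_{\rm op}<1$ and adds at most $4T^{-1/2}$ to this norm. Hence $\sigma\le5$ at every emission.

**Number of rows.** The quantity $(\|B\|_F^2+\sum\|\rho\|^2)^{1/2}$ is unchanged by emissions and grows by at most $4T^{-1/2}$ per step. So $\operatorname{tr}V\le d+16T$. The number $n_{\rm row}$ of rows therefore satisfies $2^{n_{\rm row}}\le\det V\le(1+16T)^d$.

**The residuals.** Let $Q_t$ be the part of $Q$ emitted so far. By Pythagoras, emissions leave $Q_t+\|B\beta-y\|^2$ unchanged. Line 1 of Algorithm 2 adds to $B\beta-y$ the vector

$$T^{-1/2}\big(2u_J\,x_J^\top\beta-u_{i_t}r_{i_t}\mathbf 1\{i_t\text{ light}\}\big).$$

This vector has norm at most $6T^{-1/2}$. Its conditional mean is zero by Proposition 1. The expectation of $Q_t+\|B\beta-y\|^2$ thus grows by at most $36/T$ per step, and $\mathbb EQ\le36$.

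**The last inequality.** Line 1 adds $2T^{-1/2}x_J^\top L^{-1}u_J$ to $\operatorname{tr}(BL^{-1})$. By (9), an emission lowers this trace by at most 5. The final trace is at most $d$. Hence

$$\sum_t2x_J^\top L^{-1}u_J\le\sqrt T\,(d+5n_{\rm row}).$$

Finally, $2x_J^\top L^{-1}u_J$ and $\sum_iP_i\hat x_i^\top L^{-1}u_i$ have the same conditional mean. ∎

### A.4. Proof of Proposition 4

**Choice of the script.** Fix a trajectory and the sequence $(j_t)$. Up to line 3 of step $t$, the state of an advisor depends only on the trajectory and on the entries of its script before $t$. We can therefore write a script step by step. While doing so we cut time into *pieces*.

Suppose the current piece began at step $s$. At step $t$, let $g=\sum_{\tau=s}^tg_{j_s,\tau}$. If

$$(\beta-c)^\top g>\alpha\|g\|_{V^{-1}}, \tag{10}$$

write the entry $(s,j_s)$ and close the piece. Otherwise write nothing, and close the piece if $t=T$, if $j_{t+1}\neq j_t$, or if a row is emitted at step $t$.

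Let $m^\star$ be the resulting script and $N$ its number of entries. There are at most $S+n_{\rm row}+N$ pieces. On each piece, $c$, $L$ and $j_t$ are constant.

**There are few corrections.** Consider $\Psi=\|\beta-c\|_V^2$, which starts at no more than 1. Before projection, a correction changes $\Psi$ by

$$\alpha^2-2\alpha\,\frac{(\beta-c)^\top g}{\|g\|_{V^{-1}}}<-\alpha^2,$$

by (10). The projection cannot increase $\Psi$, because $\beta\in\mathbb B$.

In line 4, the objective is a nonnegative quadratic with Hessian $2V'$. Its minimizer $c'$ on $\mathbb B$ therefore satisfies

$$\|\beta-c'\|_{V'}^2\le\|\beta-c\|_V^2+(\rho^\top\beta-\zeta)^2 .$$

It follows that $N\alpha^2\le1+Q$. By Proposition 3, $\mathbb EN\le37d/\sqrt k\le37S$. With (2), this proves the first claim.

**Regret on a piece.** Put $W_j=Z_j+\langle\pi,Z\rangle\le2/p$. Then $\|g_{j,t}\|\le W_j$ and $|z_j|\le2W_j\le1/\gamma$, since $\gamma\le p/16$. By the definition of $z_j$,

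$$f_j(\beta)-\langle\pi,f(\beta)\rangle=z_j+(\beta-c)^\top g_{j,t}-\alpha v_j^\top L^{-\top}g_{j,t}. \tag{11}$$

Let $I$ be a piece with action $j$, and let $g_I=\sum_{t\in I}g_{j,t}$. Condition (10) fails at every step of $I$ except possibly the last. One step changes the difference between its two sides by at most $6/p$. So

$$(\beta-c)^\top g_I\le\alpha\|g_I\|_{V^{-1}}+\frac6p\,\mathbf 1\{I\text{ ends with a correction}\}.$$

By (F3), with step $\gamma/\alpha$,

$$\sum_{t\in I}\alpha v_j^\top L^{-\top}g_{j,t}\ge\alpha\|g_I\|_{V^{-1}}-\frac{2\alpha^2}\gamma-\frac\gamma2\sum_{t\in I}W_j^2 .$$

Sum (11) over all pieces and apply (F2). Use $a=\langle\pi,z\rangle$, $W_j^2\le2W_j/p$ and $\langle\pi,z^2\rangle\le16\langle\pi,Z\rangle/p$. This gives

$$\sum_t\big(f_{j_t}(\beta)-\langle\pi,f(\beta)\rangle-a\big)\le\frac{S\Lambda+1+2\alpha^2(S+n_{\rm row}+N)}\gamma+\frac{6N}p+\frac{17\gamma}p\sum_tW_{j_t}. \tag{12}$$

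Here $\alpha^2n_{\rm row}\le C\Lambda\sqrt k\le C\Lambda S$, because $\sqrt k\le d/\sqrt k\le S$.

**Expectations.** Apply Lemma 1 to pairs consisting of a sequence and a script, with prior $w_m/|\mathcal J_S|$. For the chosen pair, the right side of the lemma is at most $CS\Lambda$. Taking $X=pW_{j_t}/4\in[0,1/2]$ gives

$$\mathbb E\sum_tW_{j_t}\le4T+CS\Lambda/p .$$

Taking $X=-\gamma\,(f_{j_t}(\beta)-\langle\pi,f(\beta)\rangle)$ gives

$$\mathbb E\sum_t(\theta_{j_t}-\langle\pi,\theta\rangle)\le\mathbb E\sum_t\big(f_{j_t}(\beta)-\langle\pi,f(\beta)\rangle\big)+\frac{CS\Lambda}\gamma+\frac{2\gamma}p\,\mathbb E\sum_tW_{j_t}.$$

Combine these inequalities with (12) and $\gamma\le p$. The quantity in the second claim is at most $C(S\Lambda/\gamma+\gamma T/p)\le C\Lambda\sqrt{ST/p}$. ∎

### A.5. Proof of Theorem 2

Auxiliary notation in A.5 and A.6 is local. In both, $\lambda=C_0\sqrt\Lambda$ for a large universal constant $C_0$.

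If $p\le1/K$ or $Sk\le d$, then $\Phi_1\le2\Phi_2$ and Theorem 1 applies. It remains to achieve $C\Lambda^{3/2}\sqrt{T(d+S/p)}$ for $p>0$.

We use the Hoeffding and Bernstein inequalities in Hilbert space (Pinelis, 1994). Let $\xi_s$ be independent centered vectors with $\|\xi_s\|\le b_s$. Each of the following holds with probability at least $1-2e^{-u}$:

$$\Big\|\sum\xi_s\Big\|\le\Big(2u\sum b_s^2\Big)^{1/2},\qquad \Big\|\sum\xi_s\Big\|\le C\Big(u\sum\mathbb E\|\xi_s\|^2\Big)^{1/2}+Cu\max b_s .$$

Group the steps in pairs, called *rounds*, and play the same action at both steps of a round. The regret is at most twice that of the first steps, plus $CS$. Below, $\mu_i$ denotes the profile at the first step of the current round.

**Forecasts.** Let $\bar x_i(A)$ be the average of $x_{i,t}\mathbf 1\{i\in\mathcal O_t\}/p$ over the second steps of the previous $A$ rounds. Surround it by a ball of radius $\lambda/\sqrt{pA}+\lambda^2/(pA)$. Intersect $\mathbb B$ with these balls for $A=1,2,\dots$, for as long as the intersection stays nonempty. The forecast $\hat\mu_i$ is the point of least norm in the result.

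By Bernstein's inequality, with probability at least $1-(KT)^{-2}$, every ball whose window lies within the current segment contains $\mu_i$. If the longest such window has length $A\ge1$, then $\|\hat\mu_i-\mu_i\|^2\le C\lambda^2/(pA)$. Summing over each segment gives

$$\sum_{\text{rounds}}\max_i\|\hat\mu_i-\mu_i\|^2\le D:=CS\Lambda^2/p. \tag{13}$$

**The policy.** There are levels $\ell=1,\dots,\bar\ell$, with accuracies $\varepsilon_\ell=2^{-\ell}$. Choose $\varepsilon_{\bar\ell}$ within a factor 2 of $\sqrt{\Lambda^3(d+S/p)/T}$. If that quantity exceeds $1/2$, the desired bound is trivial.

Each level has stages $h=0,\dots,\bar h$, where $\bar h=\lceil\log_2KT\rceil$. Stage $h$ has a coin that shows heads with probability $\rho_h=2^{h-\bar h}$.

A play made by a stage is called a *query*. Each stage stores its own queries $(g_s,x_s,r_s)$. Here $g_s$ is the forecast of the action played, and $(x_s,r_s)$ is observed at the first step of that round. Put $U=I+\sum_sg_sg_s^\top$. For a forecast $g$, define weights $\omega_s=g_s^\top U^{-1}g$. They satisfy $\|\omega\|\le\|g\|_{U^{-1}}$. A stage of level $\ell$ *certifies* $g$ if

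$$\|g\|_{U^{-1}}\le\varepsilon_\ell/\lambda\quad\text{and}\quad\Big\|g-\sum_s\omega_sx_s\Big\|\le3\varepsilon_\ell .$$

Its estimate for $g$ is then $\sum_s\omega_sr_s$.

Each round starts at level 1, with all actions active. At each level:

1. Stage 0 receives the active actions.
2. A stage tosses its coin for each action it receives, in order. At the first head it queries that action, and the round ends.
3. If there is no head, the stage gives estimates to the actions whose forecasts it certifies. It passes the others to the next stage.
4. If the level makes no query, every active action has an estimate, because $\rho_{\bar h}=1$. Those within $8\varepsilon_\ell$ of the largest estimate stay active at the next level.

If no level makes a query, play any action that is still active.

**Independence.** As in Auer (2002), no stage influences its own design. To see this, give each stage, and the final play, its own independent copy of the first-step tables. This leaves the law of the process unchanged, since each round reads only one copy.

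By induction over the stages, taken in the order they are visited, the times and actions of a stage's queries depend only on the forecasts, the coins, and the copies of earlier stages. Conditionally on these, its weights are constants and its observations are independent.

Let $\mu_s$ be the profile at query $s$. Hoeffding's inequality shows that, with probability at least $1-(KT)^{-2}$, for all stages, rounds and actions,

$$\Big|\sum_s\omega_s(r_s-\beta^\top x_s)\Big|\le\lambda\|\omega\|,\qquad\Big\|\sum_s\omega_s(x_s-\mu_s)\Big\|\le\lambda\|\omega\|. \tag{14}$$

Call the intersection of (13) and (14) the good event. On it, a certified estimate is within $4\varepsilon_\ell$ of $\beta^\top g$. An action maximizing $\beta^\top\hat\mu_i$ therefore stays active. Every action active at level $\ell$ is within $32\varepsilon_\ell$ of this maximum.

**Few queries are uncertified.** Fix a stage with accuracy $\varepsilon$, and work on the good event. Let $U_s$ be its matrix before query $s$. Put

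$$e_s=\mu_s-g_s,\qquad \hat e_s=\sum_{s'<s}(g_{s'}^\top U_s^{-1}g_s)\,e_{s'}.$$

The vector $\hat e_s$ is the ridge prediction of $e_s$ from $g_s$. The ridge regression identity (Zhdanov and Kalnishkan, 2013), applied to each coordinate, states that

$$\sum_s\frac{\|e_s-\hat e_s\|^2}{1+\|g_s\|_{U_s^{-1}}^2}=\min_{M\in\mathbb R^{d\times d}}\Big(\|M\|_F^2+\sum_s\|e_s-Mg_s\|^2\Big).$$

Taking $M=0$ bounds the right side by $D$. The denominators are at most 2, so $\sum_s\|\hat e_s\|^2\le6D$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011) also gives $\sum_s\|g_s\|^2_{U_s^{-1}}\le2d\log(1+T)$.

With the weights computed for $g_s$ just before query $s$,

$$g_s-\sum_{s'<s}\omega_{s'}x_{s'}=U_s^{-1}g_s-\hat e_s-\sum_{s'<s}\omega_{s'}(x_{s'}-\mu_{s'}).$$

So $g_s$ passes the certification test whenever $\|g_s\|_{U_s^{-1}}\le\varepsilon/\lambda$ and $\|\hat e_s\|\le\varepsilon$. The number of queries that fail the test is thus at most $C(d\Lambda^2+D)/\varepsilon^2$. Including the bad event, its expectation at level $\ell$ is at most

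$$M_\ell=C\Lambda^2(d+S/p)/\varepsilon_\ell^2 .$$

**Few queries are made.** Whether an action passes the test is determined before its coin is tossed. Stage $h$ therefore tosses at most $M_\ell/\rho_h$ coins for uncertified actions, in expectation. Every action passed to stage $h+1$ accounts for one such toss. So stage $h+1$ makes at most $\rho_{h+1}M_\ell/\rho_h=2M_\ell$ queries in expectation. Stage 0 makes at most $KT\rho_0\le1$.

**Regret.** Replacing profiles by forecasts costs at most $C\sqrt{TD}$, by (13) and the Cauchy–Schwarz inequality. Altogether,

$$R_T\le C\Big(\Lambda\sum_\ell M_\ell\varepsilon_\ell+T\varepsilon_{\bar\ell}+\sqrt{TD}+S\Big)\le C\Lambda^{3/2}\sqrt{T(d+S/p)}.\qquad∎$$

### A.6. Proof of Theorem 3

**Lemma 3.** *Let $K'\ge2$. Let $\mathbb P_0,\dots,\mathbb P_{K'}$ be laws of an $n$-step interaction, and let $N_i$ count the plays of action $i$. If $\sum_{i=1}^{K'}\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le K'/8$, then $\frac1{K'}\sum_i\mathbb E_iN_i\le3n/4$.*

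**Proof.** By Pinsker's inequality, $\mathbb E_iN_i\le\mathbb E_0N_i+n\sqrt{\mathrm{KL}(\mathbb P_0,\mathbb P_i)/2}$. By Jensen's inequality, the average is at most $n/K'+n/4$. ∎

Each construction uses blocks of equal length $n$, with leftover steps extending the last block. Each block has its own uniformly drawn special action. We apply Lemma 3 to each block, conditionally on the past. A bound for a random environment implies the same bound for some environment.

**Part 1.** Use $S$ blocks, with $n=\lfloor T/S\rfloor$. Let $\beta$ be the first basis vector and $x_{i,t}=r_{i,t}\beta$. Rewards are independent signs, with mean $\Delta$ for the special action and 0 for the others. Under $\mathbb P_0$ all means are zero.

For $\Delta\le1/2$, one observed sign contributes at most $\Delta^2$ to a divergence. The expected number of signs observed in a block is at most $n(1+Kp)\le2nK/\nu$. Lemma 3 therefore applies with $\Delta^2=\min\{1/4,\nu/(16n)\}$. It gives $R_T\ge Sn\Delta/4$, as claimed.

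If $k=1$, then $d=1$, and part 1 implies the other two parts. Assume $k\ge2$ from now on.

**Part 2.** Use $S'=\min\{S,\lfloor d/k\rfloor\}$ blocks, with $n=\lfloor T/S'\rfloor$. Give each block $k$ coordinates of its own. The first $k$ actions have the corresponding basis vectors as profiles, and the others have profile 0. Samples are exact and rewards are independent signs.

The parameter $\beta$ equals $\Delta=\sqrt{k/(8n)}$ at the coordinates of the special actions, and 0 elsewhere. Then $\|\beta\|^2\le S'^2k/(4T)\le1/4$. Lemma 3 gives $R_T\ge S'n\Delta/4\ge\sqrt{S'kT}/C$, and $S'k\ge\min\{Sk,d/2\}$.

**Part 3.** Put $d'=d-1$ and

$$S'=\min\Big\{S,\Big\lfloor\frac{d'}{288\lambda^2\sqrt k}\Big\rfloor\Big\}.$$

If $S'=0$, then $d\sqrt k\le C\Lambda^3$ and part 1 suffices. Otherwise use $S'$ blocks, and set

$$n=\lfloor T/S'\rfloor,\qquad\tau^2=\frac1{2S'},\qquad a^2=\frac{k}{96\lambda^4n\tau^2d'^2}.$$

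Actions beyond $k$ are copies of action $k$ and are identified with it. Samples are exact. We first define an unbounded Gaussian environment and truncate it afterwards.

*The Gaussian environment.* Draw $\beta\sim\mathcal N(0,I/(d\lambda^2))$. Reward noises are independent $\mathcal N(0,1/(4\lambda^2))$. The *record* at the start of a block consists of the agent's history, together with the special actions and the vectors $u_j$ of all earlier blocks.

Suppose inductively that, given the record, $\beta\sim\mathcal N(m,\Pi^{-1})$. Let $W=\Pi^{1/2}O$, where $O\in\mathbb R^{d\times d'}$ has orthonormal columns orthogonal to $\Pi^{1/2}m$. Given the record, $e=W^\top\beta$ is standard Gaussian. Also $WW^\top\preceq\Pi$.

Draw the special action $j^\star$ and independent standard Gaussian vectors $g_1,\dots,g_k\in\mathbb R^{d'}$. Set

$$u_{j^\star}=\tau e+\sqrt{1-\tau^2}\,g_{j^\star},\qquad u_j=g_j\ \ (j\ne j^\star),\qquad\mu_j=aWu_j .$$

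Both $u_{j^\star}$ and the observed rewards are linear Gaussian measurements of $\beta$. The next posterior is therefore Gaussian, with precision

$$\Pi'=\Pi+\frac{\tau^2}{1-\tau^2}WW^\top+4\lambda^2\sum_{t\in\text{block}}\mu_{i_t}\mu_{i_t}^\top. \tag{15}$$

This completes the induction.

*Regret in a block.* Put $e'=(e-\tau u_{j^\star})/\sqrt{1-\tau^2}$. Given the record, $u_1,\dots,u_k,e'$ are independent standard Gaussian vectors, independent of $j^\star$. The mean rewards are

$$\theta_j=a\tau\,u_j^\top u_{j^\star}+a\sqrt{1-\tau^2}\,u_j^\top e'. \tag{16}$$

Call the block *regular* if, for all $i\neq j$,

$$d'/2\le\|u_j\|^2\le2d',\qquad|u_i^\top u_j|\le\lambda\sqrt{d'},\qquad|u_j^\top e'|\le\lambda\sqrt{d'}.$$

We have $\tau\sqrt{d'}\ge12\lambda$. In a regular block, $j^\star$ therefore beats every other action by at least

$$a\big(\tau d'/2-3\lambda\sqrt{d'}\big)\ge a\tau d'/4=:\Delta .$$

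Condition on the record and on regular values of $(u_1,\dots,u_k,e')$. Let $\mathbb P_i$ be the law of the block when $j^\star=i$. Let $\mathbb P_0$ be the law obtained by deleting the first term of (16). Then

$$\sum_i\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le2\lambda^2na^2\tau^2\max_j\sum_i(u_j^\top u_i)^2\le2\lambda^2na^2\tau^2(4d'^2+k\lambda^2d')\le\frac k8,$$

where we used $k\le2d'$ and $\lambda\ge1$. By Lemma 3, the agent misses $j^\star$ at least $n/4$ times in expectation.

*Boundedness.* Let $\mathcal E$ be the event that all blocks are regular and that the following Gaussian variables lie within $\lambda$ standard deviations of zero:

- every coordinate of $\beta$;
- every reward noise;
- every coordinate of every $Wu_j$, with standard deviations computed given the record.

We have $d'\ge288\lambda^2$, and there are only polynomially many conditions in $KT$. Gaussian and chi-square tail bounds thus give $\mathbb P(\mathcal E)\ge0.99$ when $C_0$ is large.

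On $\mathcal E$, we have $\|\beta\|\le1$, all noises are at most $1/2$ in absolute value, and $\|\mu_j\|^2\le a^2\lambda^2\operatorname{tr}\Pi$. By (15), each block multiplies $\operatorname{tr}\Pi$ by at most

$$1+\frac1{S'}+4\lambda^4na^2=1+\frac1{S'}+\frac{kS'}{12d'^2}\le1+\frac2{S'}.$$

The initial trace is $d^2\lambda^2$, so $\operatorname{tr}\Pi\le8d^2\lambda^2$ throughout. Using $T\ge d^2$,

$$\|\mu_j\|^2\le8a^2\lambda^4d^2\le\frac{kS'}n\le\frac{2kS'^2}T\le\frac14 .$$

*Truncation.* Clip the reward noises to $[-1/2,1/2]$, which keeps them centered. If $\|\beta\|>1$, use the zero parameter and zero tables. If some block has a profile of norm above $1/2$, use zero tables from that block on. This defines a valid $S$-piecewise environment, which agrees with the Gaussian one on $\mathcal E$.

In the Gaussian environment, the expected number of misses in regular blocks is at least $0.99\,S'n/4$. The complement of $\mathcal E$ accounts for at most $0.01\,S'n$ of them. Hence

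$$R_T\ge\frac{S'n\Delta}5\ge\frac{\sqrt{S'kT}}{C\lambda^2}\ge\frac{\sqrt{T\min\{Sk,d\sqrt k\}}}{C\Lambda^{3/2}}.\qquad∎$$

## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. In *FOCS*, 2011.

P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *Journal of Machine Learning Research*, 3, 2002.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

W. Chu, L. Li, L. Reyzin, and R. E. Schapire. Contextual bandits with linear payoff functions. In *AISTATS*, 2011.

V. Dani, T. P. Hayes, and S. M. Kakade. The price of bandit information for online optimization. In *NeurIPS*, 2007.

M. Dudík, J. Langford, and L. Li. Doubly robust policy evaluation and learning. In *ICML*, 2011.

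Y. Guo, Z. Xu, and S. Murphy. Online learning in bandits with predicted context. arXiv:2307.13916, 2023.

M. Hardt and G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

T. Kocák, G. Neu, and M. Valko. Online learning with Erdős–Rényi side-observation graphs. In *UAI*, 2016.

S. Lamprier, T. Gisselbrecht, and P. Gallinari. Profile-based bandit with unknown profiles. *Journal of Machine Learning Research*, 19(53):1–40, 2018.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

H. Liu, C.-Y. Wei, and J. Zimmert. Decision making in hybrid environments: A model aggregation approach. arXiv:2502.05974, 2025.

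G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

C. Vernade, A. György, and T. A. Mann. Non-stationary delayed bandits with intermediate observations. In *ICML*, 2020.

C. Wang, Z. Ye, Z. Feng, A. Badanidiyuru, and H. Xu. Follow-ups also matter: Improving contextual bandits via post-serving contexts. In *NeurIPS*, 2023.

F. Zhdanov and Y. Kalnishkan. An identity for kernel ridge regression. *Theoretical Computer Science*, 473, 2013.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
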